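# An Elementary Proof of Global Synchronization of Pulse-Coupled Oscillators on Cycle Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Núñez, Wang and Doyle found the critical coupling strength for global synchronization of $N\ge4$ identical pulse-coupled oscillators (PCOs) with the piecewise linear advance-delay phase response curve. They treated the bidirectional cycle, and the unidirectional cycle with one refractory oscillator. This paper gives a short, self-contained proof of both theorems. Both critical values come from one estimate: above them, a wave of firings goes around the cycle in less than half a period, and so returns too early to continue. For coupling strength $l<1$ the proof covers every solution of the set-valued model. For $l=1$ it covers the solutions in which only finitely many pulses received at phase exactly $\pi$ cause a delay. Examples show that both theorems fail at $l=1$ if this restriction is dropped.

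## 1 Introduction

Pulse-coupled oscillators serve as models of cardiac cells and fireflies, and as clock synchronization protocols in sensor networks. Their mathematical study goes back to Peskin [7] and to Mirollo and Strogatz [4], who treated all-to-all coupling. For advance-delay phase response curves, synchronization is known on very general graphs when the initial phases lie in an open half circle [6, 8]. Results for arbitrary initial phases are rarer. They include those of Lyu on trees [3], those of Gao and Wang on chains and directed trees [1], and the exact critical couplings on cycles found by Núñez, Wang and Doyle [5].

The argument in [5] is based on the length of the cycle, which is the sum of the distances between neighboring phases. It has four cases, governed by a four-part geometric lemma. In the main case it uses the convergence of infinite products of stochastic matrices and identifies their limit. Each case ends with an appeal to the half-circle theorem. We know of no other proof.

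The proof given here uses none of these steps. Compactness reduces the problem to solutions of constant length. In such a solution, the equality case of the triangle inequality forces the firings to travel around the cycle as a wave, and timing one lap gives the critical coupling. The endpoint $l=1$ is settled by counting clusters. There the statements in [5], read as claims about all solutions, need the correction given in the abstract.

Several ingredients come from earlier work. The length, and the periodic solutions that prove necessity, are from [5]. The reduction to constant length is LaSalle's invariance argument. Proskurnikov and Cao [8] applied it to the diameter of the phases. Gao and Wang [1] applied it to the length on chains, where they also proved its monotonicity and identified the equality case. The bounds in Proposition 1 appear in [8]. The new ingredients are the orientation argument of Lemma 2 and the one-lap estimate (6). Everything that we use is proved below.

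Sections 2 and 3 set up the notation and the model. Section 4 contains the theorems and their proof, Section 5 gives examples, and Section 6 concludes. The auxiliary statements are proved in the Appendix.

## 2 Preliminaries

### 2.1 Basic notation and definitions

For $u\in\mathbb R$, let $\|u\|$ be the distance from $u$ to $2\pi\mathbb Z$. The all-ones vector is $\mathbf 1$.

### 2.2 Hybrid systems preliminaries

Solutions are maximal solutions in the sense of [2]. They consist of flows and jumps, and need not be unique. Jumps that occur at the same instant are executed one after another, and words such as "next" and "later" refer to this order.

### 2.3 Graph formulation

There are $N\ge4$ oscillators, numbered $1,\dots,N$ modulo $N$. The *neighbors* of $i$ are $i\pm1$, and an *edge* is a pair of neighbors. On the bidirectional cycle $\bar{\mathcal R}$, both neighbors receive the pulses of $i$. On the unidirectional cycle $\mathcal R$, only $i+1$ receives them.

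## 3 Pulse-coupled oscillator networks

### 3.1 Model

We use the model of [5], with time scaled so that the common natural frequency is $1$. The state $x\in[0,2\pi]^N$ flows according to $\dot x=\mathbf 1$ until some phase equals $2\pi$. Then one oscillator $i$ with $x_i=2\pi$ *fires*:

$$x_i^+=0,\qquad x_j^+\in x_j+l\,Q(x_j)\quad\text{for each receiver } j. \tag{1}$$

The other phases are unchanged. Here $l\in(0,1]$ is the coupling strength, and the phase response curve (PRC) is

$$Q(u)=\begin{cases}-u,&u<\pi,\\ \{-\pi,\pi\},&u=\pi,\\ 2\pi-u,&u>\pi.\end{cases} \tag{2}$$

On $\mathcal R$, oscillator $1$ has a *refractory period* of length $\pi$: the negative values of its PRC are replaced by $0$. Its PRC therefore takes both values $0$ and $\pi$ at $u=\pi$, in accordance with the standing assumption of [5] that PRCs have closed graphs. We write $G(x)$ for the set of possible outcomes of a jump from $x$. The graph of $G$ is closed.

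Put $\lambda=1-l$. A pulse received at phase $0$ or $2\pi$ has no effect. A pulse received at phase $u\in(0,2\pi)$ does one of two things:

- it *delays* the receiver to $\lambda u$, which requires $u\le\pi$;
- it *advances* the receiver to $2\pi-\lambda(2\pi-u)$, which requires $u\ge\pi$.

In both cases we say that the sender *moves* the receiver. The one exception is the refractory oscillator, which stays where it is instead of being delayed.

### 3.2 Solutions to the hybrid model

**Proposition 1.** *Every solution has infinitely many jumps. Suppose that an oscillator has phase $u$ at some moment.*

*(a) If $s\ge0$ and $u+s<\pi$, its phase is at most $u+s$ during the next $s$ units of time. In particular, its successive firings are at least $\pi$ apart.*

*(b) If $u>\pi$, it fires within time $2\pi-u$. In particular, an oscillator that is advanced fires within time $\lambda\pi$.*

See Appendix A for the proof.

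## 4 Global synchronization of PCO networks on cycle graphs

Following [5], define the distances between neighbors and the *length* of the cycle by

$$V_i=\|x_i-x_{i+1}\|,\qquad L=V_1+\dots+V_N .$$

The synchronization set is $\mathcal S=\{x\in[0,2\pi]^N:L(x)=0\}$. By continuity and compactness, a solution converges to $\mathcal S$ if and only if $L\to0$.

For $l<1$, we call every solution *admissible*. For $l=1$, a solution is *admissible* if only finitely many delays occur at phase exactly $\pi$. This holds, for instance, for the single-valued PRC with $Q(\pi)=\pi$, from which (2) is obtained in [5]. Section 5 shows that the restriction at $l=1$ cannot be dropped.

**Theorem 1.** *Consider the network (1)–(2) on $\bar{\mathcal R}$, with $N\ge4$ and $l\in(0,1]$. All admissible solutions, from all initial conditions, converge to $\mathcal S$ if and only if*

$$l>l^*=\frac N2-\frac{\sqrt{N^2-4(N-2)}}2. \tag{3}$$

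**Theorem 2.** *Consider the network (1)–(2) on $\mathcal R$, with $N\ge4$, $l\in(0,1]$, and a refractory period of length $\pi$ in oscillator $1$. All admissible solutions, from all initial conditions, converge to $\mathcal S$ if and only if*

$$l>l^*=\frac{N-2}{N-1}. \tag{4}$$

Say that $i$ *leads* $j$ if $x_i-x_j\in(0,\pi]$ modulo $2\pi$. The following lemmas hold for both networks. They are proved in Appendices B and C.

**Lemma 1.** *The length $L$ is nonincreasing along every solution. If its limit along some solution is $c$, then there is a solution along which $L\equiv c$.*

**Lemma 2.** *Let $l<1$, and let $L$ be constant and positive along a solution. Then every oscillator fires infinitely often. Moreover, from some time on every $i$ leads $i+1$, where on $\bar{\mathcal R}$ the numbering may first have to be reversed.*

**Proof of Theorems 1 and 2.** Put

$$\kappa=\lambda(N-2+\rho),\qquad \rho=\begin{cases}\lambda&\text{on }\bar{\mathcal R},\\ 1&\text{on }\mathcal R.\end{cases} \tag{5}$$

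On $\bar{\mathcal R}$ we have $\kappa-1=l^2-Nl+N-2$, and on $\mathcal R$ we have $\kappa=(N-1)(1-l)$. In both cases, $l>l^*$ is equivalent to $\kappa<1$.

*Sufficiency for $l<1$.* Suppose that $\kappa<1$ and that some solution does not converge to $\mathcal S$. By Lemmas 1 and 2, there is a solution in which every oscillator keeps firing and every $i$ always leads $i+1$. Each pulse from $i$ then finds $i+1$ in $[\pi,2\pi)$. It cannot delay $i+1$, because $i$ would lose its lead. For $i<N$, it therefore advances $i+1$.

Take a firing of oscillator $1$. By Proposition 1(b), it is followed by firings of $2,3,\dots,N$, each within time $\lambda\pi$ of the previous one. We follow $x_1$ during this lap, using Proposition 1(a). Just before $2$ fires we have $x_1\le\lambda\pi$, so just afterwards $x_1\le\rho\lambda\pi$. There are $N-2$ further steps, so when $N$ fires,

$$x_1\le\rho\lambda\pi+(N-2)\lambda\pi=\kappa\pi<\pi . \tag{6}$$

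But the pulse from $N$ must find oscillator $1$ in $[\pi,2\pi)$. This is a contradiction.

*Sufficiency for $l=1$.* A *cluster* is a maximal arc of consecutive oscillators whose phases agree modulo $2\pi$. An oscillator that is moved leaves the end of its cluster and joins that of the sender. Hence the number of clusters never increases.

Start at a time after which this number is constant and no delay occurs at phase $\pi$. Suppose that the number is at least two. Every cluster then survives forever, and its phase turns at unit speed.

If an oscillator is advanced, it fires at the same instant and advances the next member of its cluster, and so on. The cluster disappears, unless one of these later members is refractory. Consequently no oscillator is advanced on $\bar{\mathcal R}$, and oscillator $1$ is not advanced on $\mathcal R$.

On $\bar{\mathcal R}$ this is impossible: of two adjacent clusters, one leads the other and advances its end member on firing. On $\mathcal R$ it means that oscillator $1$ is never moved. After its next firing, oscillator $2$ agrees with it forever, then so does oscillator $3$, and so on. This leaves one cluster, again a contradiction.

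*Necessity.* Let $\kappa\ge1$, so that $0<\lambda<1$. Put $D=2\pi/(1+\kappa)\le\pi$ and $\tau=\lambda D$, and start from

$$x_1=2\pi,\qquad x_i=(N-i+\rho)\tau\quad(2\le i<N),\qquad x_N=\tau . \tag{7}$$

Here $x_2=\kappa D=2\pi-D\ge\pi$. Let oscillator $1$ fire and advance oscillator $2$ to $2\pi-\tau$. This firing leaves oscillator $N$ at $\rho\tau$. After a flow of duration $\tau$, the state is (7) with all indices shifted by one.

Repeating this step gives a periodic solution outside $\mathcal S$. On $\mathcal R$ it uses only advances, so the refractory period does not interfere. ∎

**Remark 1.** Estimate (6) does not depend on the value of $L$, so it also excludes waves that wind around the circle several times. Such waves exist for weak coupling: two copies of (7), placed on a cycle of $2N$ oscillators, keep the length $4\pi$ forever. Thus Lemma 10(b) of [5], according to which a length above $2\pi$ must decrease, needs a hypothesis on $l$.

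## 5 Examples

The simulations in [5] use $N=8$. On $\bar{\mathcal R}$, the couplings $0.8377$ and $0.8378$ give $\kappa\approx1.0001$ and $\kappa\approx0.9995$. On $\mathcal R$, the couplings $0.857$ and $0.86$ give $\kappa=1.001$ and $\kappa=0.98$. In each pair, synchronization is reported only for the second value, as the condition $\kappa<1$ predicts.

The next two examples show that, for $l=1$ and every $N\ge4$, the set-valued model has solutions that never synchronize. They resemble the example with two refractory oscillators in [5, Remark 13].

On $\bar{\mathcal R}$, start with $x_1=2\pi$ and all other phases equal to $\pi$, and always choose the delay at phase $\pi$. Oscillator $1$ fires and resets $2$ and $N$ to $0$. After time $\pi$, oscillators $3,\dots,N-1$ fire and reset $2$ and $N$ again. After a further time $\pi$, the initial state recurs.

On $\mathcal R$, start with $x_3=x_4=\pi$ and all other phases equal to $2\pi$. At phase $\pi$, choose the advance for oscillator $1$ and the delay for all the others. Two edges have length $\pi$, initially $\{2,3\}$ and $\{4,5\}$. Beginning with the former, they take turns stepping forward around the cycle, skipping the edge $\{1,2\}$. They move among $N-1\ge3$ positions and never meet, so $L\equiv2\pi$.

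## 6 Conclusions

The two critical couplings of [5] express the same condition: a wave of firings must find its first oscillator below phase $\pi$ when it completes a lap. They differ only because, on the bidirectional cycle, the second oscillator of the wave delays the first. This gives an elementary proof for all solutions when $l<1$. When $l=1$, a count of clusters covers the solutions with finitely many delays at phase $\pi$, and other solutions may fail to synchronize.

It would be interesting to know whether timing a lap also gives sharp conditions for nonlinear PRCs, or for graphs with several cycles.

## Appendix

### A Proof of Proposition 1

A flow lasts at most $2\pi$ and ends at a state from which a jump is possible. Jumps keep the state in $[0,2\pi]^N$. Hence a maximal solution jumps infinitely often. A pulse cannot raise a phase that is below $\pi$, which gives (a). It cannot lower a phase that is above $\pi$, and an advance leaves the phase at least $2\pi-\lambda\pi>\pi$. This gives (b). ∎

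### B Proof of Lemma 1

Flows, and resets from $2\pi$ to $0$, change no distance. Suppose that $i$ moves $j$ by the signed amount $\mu$, and let $k$ be the other neighbor of $j$. Choose $d\in[-\pi,\pi]$ congruent to $x_j-x_k$ before the jump. The distance between $i$ and $j$ drops by exactly $|\mu|$. The distance between $j$ and $k$ changes from $|d|$ to

$$\|d+\mu\|\le|d+\mu|\le|d|+|\mu| . \tag{8}$$

Since $N\ge4$, two receivers of the same pulse affect disjoint pairs of edges. Hence $L$ does not increase.

Let $z_0,z_1,\dots$ be the states just before the successive jumps of a solution. Such sequences are characterized by the relation

$$z_{n+1}\in\{\,g+(2\pi-\max_i g_i)\mathbf 1:\ g\in G(z_n)\,\}.$$

This relation is closed, because the graph of $G$ is compact. By a diagonal argument, there are indices $n_m\to\infty$ such that $y_n=\lim_m z_{n_m+n}$ exists for every $n\ge0$. The sequence $(y_n)$ satisfies the same relation, so it also comes from a solution. By continuity, $L(y_n)=c$ for all $n$. ∎

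### C Proof of Lemma 2

On each edge of positive length, draw an arrow from the endpoint that leads to the other endpoint. When the length is $\pi$, both endpoints lead, and we keep the arrow that the edge had before (at the initial time, either one).

Suppose that $i$ moves $j$, with $k,d,\mu$ as in Appendix B. Since $L$ is constant, equality holds throughout (8). Thus $d$ is zero or has the sign of $\mu$, and $|d+\mu|\le\pi$. Since $l<1$, we also know that $|\mu|<\pi$ and that $j$ stops short of $i$. This proves the following.

> **Rule.** After $i$ advances $j$, the arrows are $i\to j\to k$. After $i$ delays $j$, they are $i\leftarrow j\leftarrow k$. If the edge $\{j,k\}$ already had an arrow, that arrow is unchanged.

In particular, arrows never disappear, and an arrow can be reversed only when one of its endpoints moves the other. We first show that every oscillator keeps firing, and then that the arrows settle in a common direction around the cycle.

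*Every oscillator fires infinitely often.* Otherwise some $i$ fires infinitely often while $j=i+1$ does not. By Proposition 1(b), and since $\lambda>0$, from some time on $j$ is never advanced and $x_j\in(0,\pi]$. In particular, $j$ is not refractory.

A pulse from $i$ then delays $j$ and leaves the arrow $i\leftarrow j$. This arrow lasts until $i$ fires again, and by the Rule it prevents $j+1$ from delaying $j$. So $x_j$ flows freely, from a positive value, for a time of at least $\pi$. It then exceeds $\pi$, a contradiction.

*The bidirectional cycle.* Since $L>0$, some edge has an arrow. A pulse across that edge moves its receiver and puts an arrow on the next edge. So eventually all edges have arrows, and every pulse moves its receivers.

From then on, no firing of an oscillator $j$ advances both of its neighbors $i$ and $k$. Indeed, such a firing would leave $i\leftarrow j\to k$. The first of the two neighbors to fire, say $i$, would do so within time $\lambda\pi<\pi$, and so would delay $j$. The Rule forbids this, because $j\to k$ would still be in place.

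Hence an arrow points to $j$ after each firing of $j$. By the Rule, the same holds after each move of $j$, and no other event reverses an arrow at $j$. So eventually every oscillator has an incoming arrow at all times. There are only $N$ arrows, so they all point the same way around the cycle. This direction never changes, since one jump reverses at most two arrows.

*The unidirectional cycle.* Suppose first that oscillator $1$ is never moved. Then the distances change only when some $j<N$ fires, which transfers $lV_j$ from $V_j$ to $V_{j+1}$. The transfer adds $lV_j$ to the bounded quantity $\sum_{i=1}^N iV_i$. So the values of $V_j$ just before the firings of $j$ tend to $0$. Since $V_j$ does not decrease between these firings, $V_j\to0$. Finally, $V_N\le V_1+\dots+V_{N-1}$ gives $L\to0$, a contradiction.

So oscillator $1$ is moved at some time. Being refractory, it is advanced, which leaves $N\to1\to2$. Arrows then spread to all edges as before, and from then on every pulse received by $2,\dots,N$ moves its receiver.

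The arrow $N\to1$ is permanent, because oscillator $1$ is never delayed. Suppose that $j\to j+1$ is permanent, where $2\le j\le N$. By the Rule, $j$ is never delayed again. The next pulse from $j-1$ therefore advances $j$ and makes $j-1\to j$ permanent. By descending induction on $j$, all the arrows $i\to i+1$ become permanent. ∎
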